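# Dispersion Problems with Partial Destruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the terrorism defense problems of Chandra and Halldórsson, $p$ facilities are placed in a metric space so that an attacker with $k$ explosives needs as large a blast as possible to destroy all of them. We ask what can be done when the attacker has to destroy only $m$ of them. The greedy algorithm, which handles total destruction, then has unbounded performance ratio. We give a polynomial-time local search with ratio 2, for all $k<m\le p$, for the Steiner Radius and Diameter versions. For the Radius version, where explosives must be placed on facilities, we obtain ratio 4 in general and ratio 2 when $m=p$ or $k=1$. The case $m=p$ improves the previously known ratio of 4. None of the three versions admits a ratio below 2, even with an NP oracle, unless the polynomial hierarchy collapses.

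**Index Terms:** Facility Location, Dispersion, Bottleneck Problems, Approximation Algorithms.

## 1 Introduction

You are responsible for an archive that has to outlast floods, fires and sabotage. An erasure code splits it into twelve fragments, any eight of which will restore it, and each fragment goes into a different vault. Hundreds of vaults are on offer. Which twelve should you rent, if two disasters may strike at once?

Chandra and Halldórsson [5] treat a question of this kind under the name of *terrorism defense*. Their attacker has $k$ explosives and succeeds only by destroying every site. It is then enough to keep $k+1$ of the sites far apart. Such a placement may be useless for the archive, which is lost as soon as five vaults are gone. The same holds for any system that needs a quorum or a minimum level of service.

In this paper we ask how well the sites can be chosen when the attacker needs to destroy only a given number $m$ of them. To our knowledge this question has not been studied. We find that two of the three problems of [5] keep their optimal ratio of 2 for every $m$, although they need a different algorithm. We also determine the optimal ratio of the third problem in its original form.

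**Destruction Formulations.** The input is a metric space $(V,d)$ on $n$ points and integers $1\le k<m\le p\le n$. We seek a set $P$ of $p$ points that maximizes one of the following objectives. In each, $Z$ ranges over the $m$-element subsets of $P$.

$$
\begin{aligned}
\mathrm{SteinerRadius}_m(P)&=\min_Z\ \min_{S\subseteq V,\ |S|=k}\ \max_{x\in Z} d(x,S),\\
\mathrm{Radius}_m(P)&=\min_Z\ \min_{S\subseteq P,\ |S|=k}\ \max_{x\in Z} d(x,S),\\
\mathrm{Diameter}_m(P)&=\min_Z\ \min_{Z=Z_1|\cdots|Z_k}\ \max_i\ \max_{x,y\in Z_i} d(x,y).
\end{aligned}
$$

Here $Z_1|\cdots|Z_k$ is a partition of $Z$. Taking $m=p$ gives the problems of [5]. Taking $k=1$ and $m=2$ in the last two gives Remote-edge, the problem of maximizing the smallest pairwise distance. The triangle inequality yields

$$\mathrm{SteinerRadius}_m(P)\le \mathrm{Radius}_m(P)\le \mathrm{Diameter}_m(P)\le 2\,\mathrm{SteinerRadius}_m(P).\tag{1}$$

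Evaluating these objectives is NP-hard in general. Our algorithms certify their output without evaluating it.

**Related work.** Chandra and Halldórsson showed that for $m=p$ the furthest-point algorithm GREEDY has ratio 2 for Steiner Radius and Diameter, and ratio exactly 4 for Radius. Later work has concentrated on their other measures, such as pseudoforests and matchings [2, 3, 15]. We know of no improvement for the destruction problems. For $k=1$, a close relative is $c$-dispersion, which maximizes the smallest *sum* of the distances from a site to its $c$ nearest sites. Mishra and Das [16] give ratio $2c$ for it.

Table 1 summarizes the bounds. The lower bounds assume $\mathrm P\neq\mathrm{NP}$. They come from Remote-edge [17], which is also the case $m=p=k+1$ of Radius and Diameter, and from [5, Proposition 6.4].

| Problem | previous *u.b.* | new *u.b.* | *l.b.* |
|---|---|---|---|
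| Steiner Radius, all $k,m$ | 2, for $m=p$ [5] | 2 | 2 |
| Diameter, all $k,m$ | 2, for $m=p$ [5] | 2 | 2 |
| Radius, $m=p$ | 4 [5] | 2 | 2 |
| Radius, $k=1$ | 2, for $m=2$ [17] | 2 | 2 |
| Radius, all $k,m$ | 4, for $m=p$ [5] | 4 | 2 |

Table 1: Upper and lower bounds on the approximability of destruction problems.

The attacker's own problem is $k$-center with outliers. Charikar et al. [6] approximated it within 3, and LP rounding gives the optimal ratio 2 [4, 11]. Those algorithms attack a given set. The defender has to exhibit $p$ actual sites, and to show that *every* other choice of $p$ sites can be attacked.

Several of our tools are borrowed:

- Threshold graphs come from Hochbaum and Shmoys [12].
- Stacking well-separated sets to withstand outliers resembles the peeling of Agarwal, Har-Peled and Yu [1].
- Our exchanges are relatives of Kempe changes, and we measure a family of independent sets as in Greene–Kleitman theory [9].
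- Keeping the $k$ most heavily loaded centers is the last step of the roundings in [4, 11].

The main new ingredient is an exchange rule that loses nothing in $k$, $m$ or $p$ and still terminates in polynomial time.

**Overview of paper.** Section 2 reduces the problems to a question about graphs. Section 3 presents the algorithm LAYERS and the main result. Section 4 gives ratio 2 for Radius when $m=p$ and when $k=1$. Section 5 gives, for a fixed blast radius, one ordering of the sites that serves all $k$ and $p$ at the cost of a factor 4 in the radius. Section 6 proves $\Sigma_2^p$-hardness below ratio 2 and shows that GREEDY fails for partial destruction. Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

A *$p$-set* is a set of $p$ points, and $OPT$ is the optimal value of the problem at hand. Let $0=t_0<t_1<\dots<t_q$ be the distinct values of $d$. The *threshold graph* $H_j$ joins two distinct points if their distance is at most $t_j$. Thus $H_0$ has no edges and $H_q$ is complete. Every objective value is one of the $t_j$, so a value that exceeds $t_{j-1}$ is at least $t_j$.

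In a graph, $N[X]$ consists of $X$ and all neighbors of vertices of $X$. We say that $X$ *reaches* the vertices of $N[X]$ and *misses* the others. We write $X+v$ for $X\cup\{v\}$.

Throughout,

$$M=m-1,\qquad \sigma=p-M,\qquad \ell=\lfloor M/k\rfloor .$$

The defender can afford to lose $M$ sites and needs $\sigma$ survivors.

### 2.2 Defenses and attacks

Fix a graph $H$ on $V$.

- A *defense* is a $p$-set $P$ such that any $k$ cliques of $H$ together contain at most $M$ vertices of $P$.
- An *attack* is a set $J$ such that, for every $p$-set $Q$, some subset of $J$ of size at most $k$ reaches more than $M$ vertices of $Q$.

A graph may have both. Note that a set of at most $k$ vertices that misses fewer than $\sigma$ vertices of $V$ is an attack.

The *surplus* of disjoint independent sets $I_1,\dots,I_L$ is $\sum_i(|I_i|-k)$.

**Lemma 2.1** *From at most $\ell$ disjoint independent sets with surplus at least $\sigma$, a defense can be computed in polynomial time.*

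*Proof.* Let there be $L$ sets. Delete vertices from them until the surplus is exactly $\sigma$. They now have $kL+\sigma\le M+\sigma=p$ vertices in total. Add arbitrary vertices to obtain a $p$-set $P$. Any $k$ cliques contain at most $k$ vertices of each independent set. They therefore leave out at least $\sigma$ vertices of $P$. □

**Lemma 2.2** *Let $|J|=s\ge k$, and let $b,g\ge0$ be integers. If $J$ reaches at least $b+(s-k)g$ vertices of a set $Q$, then some $k$ vertices of $J$ reach at least $\min\{b,\ k(g+1)\}$ vertices of $Q$.*

*Proof.* Assign each reached vertex of $Q$ to one vertex of $J$ that reaches it. Keep the $k$ vertices of $J$ with the largest loads. If all of these have load at least $g+1$, they reach at least $k(g+1)$ vertices. Otherwise each of the $s-k$ discarded vertices has load at most $g$, and the kept ones have total load at least $b$. □

## 3 Steiner Radius and Diameter Problems

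In this section we show how to find, in any graph, either a defense or an attack.

The algorithm maintains a *state*, consisting of pairwise disjoint independent sets $I_1,\dots,I_L$ and $T$ with

$$0\le L\le\ell,\qquad |I_i|>k\ \text{ for all } i,\qquad |T|=k.$$

The sets $I_i$ are the *layers*, and $T$ is the *probe*. The *pool* $U=V\setminus(I_1\cup\dots\cup I_L)$ contains the probe.

The layers are a tentative defense and the probe is a tentative attack. If the probe reaches fewer than $k$ vertices of a layer, that layer grows by absorbing the probe and giving up the reached vertices. The difficulty is that a new probe is then needed, and building one from scratch may cost the other layers up to $k$ vertices. We instead make the layer give up exactly $k-1$ vertices, so that only one more is required.

**The LAYERS Algorithm:**

Compute a maximal independent set of $H$. If it has at most $k$ vertices, output it as an attack. Otherwise let $T$ consist of $k$ of its vertices, set $L=0$, and perform rounds as follows.

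**Step 1.** If the layers have surplus at least $\sigma$, output a defense by Lemma 2.1.

**Step 2.** If $T$ reaches all of $U$, go to Step 3. Otherwise choose $u\in U\setminus N[T]$.

- **(a) Case $L=\ell$.** Extend $T+u$ to a maximal independent subset $J$ of $U$, and let $s=|J|>k$. If $J$ reaches at least $s$ vertices of every layer, output $J$ as an attack. Otherwise choose a layer $I_i$ where it reaches fewer, and a set $R$ with
$$I_i\cap N[J]\subseteq R\subseteq I_i,\qquad k\le |R|<s .$$
Replace $I_i$ by $(I_i\setminus R)\cup J$, replace $T$ by any $k$ vertices of $R$, and start a new round.

- **(b) Case $L<\ell$.** Fix $J=T+u$. While $T$ intersects $J$ and misses some $v\in U\setminus J$, replace one vertex of $T\cap J$ in $T$ by $v$. If $T$ ends up disjoint from $J$, append $J$ as layer $I_{L+1}$ and start a new round. Otherwise go to Step 3.

**Step 3.** Let $E_i=I_i\setminus N[T]$ for $i\le L$, and let $E_{L+1}=U\setminus N[T]$. Let $a$ be the largest index with $E_a\ne\emptyset$, or $0$ if there is none. If $T$ reaches fewer than $k$ vertices of some layer $I_i$ with $i<a$, go to Step 4 with this $i$. Otherwise stop as follows.

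- If $T$ misses fewer than $\sigma$ vertices of $V$, output $T$ as an attack.
- If not, output the defense obtained by Lemma 2.1 from $I_1,\dots,I_{a-1},\,T\cup E_a$.

**Step 4.** Choose $R$ with $I_i\cap N[T]\subseteq R\subseteq I_i$ and $|R|=k-1$. Let
$$B=I_{i+1}\cup\dots\cup I_L\cup(U\setminus T).$$

- **(a) $R$ misses some $v\in B$.** Replace $I_i$ by $(I_i\setminus R)\cup T$ and $T$ by $R+v$. If $v$ was in a layer, remove it from that layer. If the layer is left with $k$ vertices, return them to the pool and renumber the later layers. Start a new round.

- **(b) $R$ reaches all of $B$.** Choose $v\in I_i\setminus R$. Replace $I_i$ by $(I_i\setminus(R+v))\cup T$ and $T$ by $R+v$. Go back to Step 3.

**Theorem 3.1** *For any graph on $n$ vertices and any $1\le k\le M<p\le n$, LAYERS finds a defense or an attack in polynomial time.*

We prove termination and correctness separately.

**Lemma 3.2** *LAYERS always holds a valid state. It performs at most $\ell n+1$ rounds, each taking polynomial time.*

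*Proof.* The sets $R$ in Steps 2(a) and 4 exist because $|I_i|>k$. In both steps an independent set disjoint from $I_i$ enters $I_i$, and all its neighbors leave. So $I_i$ stays independent, and it does not shrink.

Each new probe is either a subset of an independent set, or is formed by adding a missed vertex to an independent set. It has size $k$, and by construction it is disjoint from the new layers. A layer is added only when $L<\ell$, and it has $k+1$ vertices. Hence the state remains valid.

Consider the potential
$$\Phi=\sum_{i=1}^{L}(\ell+1-i)\,(|I_i|-k),$$
an integer between $0$ and $\ell n$. There are three ways to start a new round.

- In Step 2(a), a layer grows by $s-|R|\ge1$ and the others are unchanged.
- In Step 2(b), a layer of size $k+1$ is added at a position $L+1\le\ell$.
- In Step 4(a), layer $i$ gains one vertex. At most one other layer loses a vertex, and it has a larger index, hence a smaller coefficient. Dissolving a layer of size $k$ removes a zero term and only raises later coefficients.

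In each case $\Phi$ increases. No other operation changes the size of a layer. This bounds the number of rounds.

Within a round, the loop of Step 2(b) runs at most $k$ times, since $|T\cap J|$ decreases. It remains to bound the repetitions of Step 4(b). After that step, the later layers and the new pool together form the set $B\cup(R+v)$, all of which the new probe $R+v$ reaches. So the new value of $a$ is at most $i$, which is less than the old value. Step 4(b) therefore occurs at most $\ell$ times in a round. □

**Lemma 3.3** *The output of LAYERS is correct.*

*Proof.* A maximal independent set reaches every vertex, which justifies the initial output. Step 1 is justified by Lemma 2.1.

Suppose $J$ is output in Step 2(a). There are $\ell$ layers, and by Step 1 their surplus is at most $\sigma-1$. By maximality, $J$ reaches the whole pool. The number of vertices it misses is thus at most
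$$\sum_{i=1}^{\ell}(|I_i|-s)\le\sigma-1-(s-k)\ell .$$
So $J$ reaches at least $M+1+(s-k)\ell$ vertices of any $p$-set $Q$. Since $k(\ell+1)\ge M+1$, Lemma 2.2 with $b=M+1$ and $g=\ell$ shows that $J$ is an attack.

Now consider Step 3. We claim that whenever it is entered, $E_{L+1}$ is independent, and is empty if $L=\ell$. If we arrive directly from the test in Step 2, or from Step 4(b), then $E_{L+1}$ is empty. If we arrive from Step 2(b), then $L<\ell$, and the loop ended because $T$ reaches all of $U\setminus J$. Then $E_{L+1}$ is contained in the independent set $J$. This proves the claim. It follows that $a\le\ell$ and that every $E_i$ is independent.

Suppose the algorithm stops in Step 3. If $T$ misses fewer than $\sigma$ vertices, it is an attack. Otherwise $a\ge1$. The set $T\cup E_a$ is independent because $T$ misses $E_a$, and it is disjoint from $I_1,\dots,I_{a-1}$. For $i<a$ we have $|E_i|\le|I_i|-k$. The $a\le\ell$ sets $I_1,\dots,I_{a-1},T\cup E_a$ therefore have surplus
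$$\sum_{i<a}(|I_i|-k)+|E_a|\ \ge\ \sum_{i\le a}|E_i|\ =\ |V\setminus N[T]|\ \ge\ \sigma,$$
and Lemma 2.1 applies. □

This proves Theorem 3.1, and our main result follows.

**Theorem 3.4** *For all $1\le k<m\le p\le n$, one can compute in polynomial time a single $p$-set that is 2-approximate for both $\mathrm{SteinerRadius}_m$ and $\mathrm{Diameter}_m$, and 4-approximate for $\mathrm{Radius}_m$.*

*Proof.* Run LAYERS on each threshold graph. The graph $H_0$ has no attack, since $k$ vertices reach only $k\le M$ vertices. The graph $H_q$ has no defense, since it is a clique. Hence for some $j$ we obtain a defense $P$ in $H_{j-1}$ and an attack in $H_j$. We output $P$.

A set of diameter at most $t_{j-1}$ is a clique of $H_{j-1}$. No $k$ such sets contain $m$ points of $P$, so $\mathrm{Diameter}_m(P)\ge t_j$. By (1), the two radius objectives of $P$ are at least $t_j/2$.

The attack shows that $\mathrm{SteinerRadius}_m(Q)\le t_j$ for every $p$-set $Q$. By (1), the other two objectives of $Q$ are at most $2t_j$. The three ratios follow. □

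The lower bound on the value of $P$ uses only diameters. The ratio 2 for Steiner Radius therefore also holds if explosives may be placed anywhere in a larger metric space containing $V$.

## 4 Radius Problems

The Radius version has a difficulty of its own: every site that the defender builds is also a new position for an explosive. We remove the resulting factor of 2 in two cases.

### 4.1 Total destruction

Let $m=p$. It is easy to find $k+1$ well-separated points. The task is to add the other $p-k-1$ without supplying a center between two of them. We work in the opposite direction and delete points from $V$.

Given a graph and a set $X$ of vertices, a *packing on $X$* is a function $y:X\to\mathbb R_{\ge0}$ with $y(N[v]\cap X)\le1$ for all $v\in X$. Its *weight* is $y(X)$. If $X$ has a packing of weight greater than $k$, then no $k$ vertices of $X$ reach all of $X$.

**Lemma 4.1** *Given a packing on $V$ of weight at least $k+1$, and any $p$ with $k<p\le n$, one can find in polynomial time a $p$-set that has a packing of weight greater than $k$.*

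*Proof.* We maintain a set $X$, initially $V$, with a packing $y$ on $X$ of weight at least $k+1$. If $|X|=p$, we are done. If $X$ is independent, any $p$ of its vertices will do, each with weight 1. Otherwise choose $v\in X$ whose set $A$ of neighbors in $X$ is nonempty, and let $e=|X|-p>0$.

If $|A|\le e$, delete $A$ from $X$ and raise $y(v)$ to 1. The vertex $v$ is now isolated, so $y$ is still a packing. Its weight has changed by $1-y(A+v)\ge0$. Repeat with the smaller set $X$.

If $|A|>e$, delete the $e$ vertices of $A$ with the smallest weights and stop. The weight lost is at most $\frac{e}{|A|}\,y(A)<1$, so the remaining weight exceeds $k$. □

**Theorem 4.2** *For $m=p$ and every $k<p$, the Radius version can be approximated within a factor of 2 in polynomial time.*

*Proof.* By linear programming, compute the maximum weight $\rho_j$ of a packing on $V$ in each graph $H_j$. We have $\rho_0=n\ge k+1$ and $\rho_q=1$. Let $j$ be the least index with $\rho_j<k+1$. Lemma 4.1, applied to $H_{j-1}$, gives a $p$-set of value greater than $t_{j-1}$, hence at least $t_j$.

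Suppose some $p$-set $Q$ had value greater than $2t_j$. Take a maximal subset $W\subseteq Q$ with all pairwise distances greater than $2t_j$. Every point of $Q$ is within $2t_j$ of $W$, so $|W|\ge k+1$. No point of $V$ is within $t_j$ of two points of $W$. The indicator function of $W$ is thus a packing in $H_j$, contradicting $\rho_j<k+1$. Hence $OPT\le2t_j$. □

### 4.2 A single explosive

For $k=1$, the objective is the smallest distance from a site to its $(m-1)$-st nearest other site. We use a structure due to Favaron [8], which Chaudhuri, Garg and Ravi [7] applied to a fault-tolerant center problem. Every graph has a vertex set $X$ such that

(i) each vertex of $X$ has at most $M-1$ neighbors in $X$, and

(ii) each vertex outside $X$ has at least $M$ neighbors in $X$.

To find one, start from the empty set, and repeatedly remove a vertex that violates (i) or add one that violates (ii). Each move increases $(2M-1)|X|-2e(X)$, where $e(X)$ counts the edges inside $X$. So there are at most $2Mn$ moves.

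**Theorem 4.3** *For $k=1$ and every $2\le m\le p$, the Radius version can be approximated within a factor of 2 in polynomial time.*

*Proof.* Compute such a set $X_j$ in each $H_j$. Then $X_0=V$ and $|X_q|\le M<p$. Choose $j$ with $|X_{j-1}|\ge p>|X_j|$. By (i), any $p$ points of $X_{j-1}$ have value greater than $t_{j-1}$, hence at least $t_j$.

Suppose a $p$-set $Q$ has value greater than $2t_j$. Then each point of $Q$ has at most $M$ points of $Q$, itself included, within distance $2t_j$. Write $X=X_j$ and work in $H_j$. Let every vertex of $X\setminus Q$ split one unit equally among its neighbors in $Q\setminus X$, if it has any.

Fix $v\in Q\setminus X$, and let $c\le M-1$ be the number of its neighbors in $Q\cap X$. By (ii), it has at least $M-c$ neighbors in $X\setminus Q$. Let $x$ be one of them. All neighbors of $x$ in $Q\setminus X$ are within $2t_j$ of $v$, and they differ from the $c$ points just counted. So there are at most $M-c$ of them, and $x$ gives $v$ at least $1/(M-c)$.

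Thus every vertex of $Q\setminus X$ receives at least one unit. It follows that $|Q\setminus X|\le|X\setminus Q|$, contradicting $|X|<p$. Hence $OPT\le 2t_j$. □

## 5 Online Defense

One attraction of GREEDY is that it needs to know neither $k$ nor $p$. For a fixed blast radius this property can be recovered, with a larger constant. In this section explosives may be placed at any points of $V$.

**Theorem 5.1** *Given $r\ge0$, one can compute in polynomial time an ordering of $V$ with the following property for all $k$ and $p$. If $k$ explosives of radius $r$ can destroy $b$ of the first $p$ points, then $k$ explosives of radius $4r$ can destroy at least $b$ points of any $p$-set.*

*Proof.* Join two points if their distance is at most $2r$. An explosive of radius $r$ then destroys a clique. Partition $V$ into independent sets $I_1,I_2,\dots$ such that, for all $i<j$,

(i) $I_i$ reaches all of $I_j$, and

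(ii) $I_j$ reaches at least $|I_j|$ vertices of $I_i$.

Such a partition is found by local search from the partition into singletons. If (i) fails, move a missed vertex from $I_j$ to $I_i$. If (ii) fails, exchange $I_j$ with $I_i\cap N[I_j]$. Both moves decrease $\sum_i i\,|I_i|$, which is initially at most $n^2$. At the end, the sizes are nonincreasing by (ii), and

$$I_j\ \text{ misses at most }\ \sum_{i<j}(|I_i|-|I_j|)\ \text{ vertices.}\tag{2}$$

List $I_1$ first, then $I_2$, and so on. Let $P$ be the first $p$ points, ending with $z\ge1$ points of $I_j$. Let $Q$ be any $p$-set.

Suppose first that $s=|I_j|\ge k$. Any $k$ cliques contain at most $k(j-1)+\min\{k,z\}$ points of $P$. By (2), $I_j$ reaches at least $z+s(j-1)$ points of $Q$. Lemma 2.2, with $g=j-1$, gives $k$ vertices that reach at least $k(j-1)+\min\{k,z\}$ points of $Q$, as required.

Suppose now that $|I_j|<k$, and let $h<j$ be the number of classes of size at least $k$. If $h=0$, then $I_1$ has fewer than $k$ vertices and reaches everything. Otherwise put
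$$\tau=\sum_{i\le h}(|I_i|-k),\qquad \alpha=|I_{h+1}|<k\le\beta=|I_h|.$$
At least $\tau$ points of $P$ survive any $k$ explosives of radius $r$. It suffices to find $k$ explosives of radius $4r$ that leave at most $\tau$ points of $V$.

Place $\alpha$ of them on $I_{h+1}$, and let $W$ be the set of surviving points. By (2), $|W|\le\tau+h(k-\alpha)$. Let $X=I_h\setminus N[I_{h+1}]$, so that $|X|\le\beta-\alpha$ by (ii). A point of $W$ that is reached by $I_h$ is reached by $X$, since otherwise it would be within $4r$ of $I_{h+1}$. By (2) again, $X$ misses at most $\tau-h(\beta-k)$ points of $W$.

Let $\theta=(k-\alpha)/(\beta-\alpha)$. By averaging, some set of at most $k-\alpha$ vertices of $X$ reaches at least a $\theta$ fraction of the points of $W$ that $X$ reaches. Place the remaining explosives there. The number of survivors is at most
$$(1-\theta)\bigl(\tau+h(k-\alpha)\bigr)+\theta\bigl(\tau-h(\beta-k)\bigr)=\tau. \qquad\square$$

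## 6 Hardness Results

Chandra and Halldórsson conjectured that remote problems for NP-hard properties are hard for the second level of the polynomial hierarchy. Many bilevel problems are now known to be complete for that level [10]. We show that for the three destruction problems this hardness applies to every ratio below 2.

**Theorem 6.1** *For each of the three versions, with $m=p$ and all nonzero distances in $\{1,2\}$, it is $\Sigma_2^p$-complete to decide whether $OPT=2$. Consequently, no polynomial-time algorithm with an NP oracle has ratio less than 2, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*Proof.* Membership in $\Sigma_2^p$ is immediate. The consequence holds because such an algorithm returns a set of value 2 whenever one exists, and the oracle can check the value of that set.

For hardness we use the following problem, which is $\Sigma_2^p$-hard by Liberatore [14, Theorem 3 and its proof]: given a set $\Gamma$ of clauses and an integer $s$, is some subset of at most $s$ clauses unsatisfiable?

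Let $\Gamma$ have $c\ge s$ clauses over variables $x_1,\dots,x_\nu$. We may assume that $\nu\ge2$ and that one variable occurs in no clause. In a yes-instance, let $\Gamma'$ be an unsatisfiable set of exactly $s$ clauses. We call pairs at distance 1 *near* and pairs at distance 2 *far*. Any choice of near pairs defines a metric.

*Steiner Radius.* Take a point for each literal, a point for each clause, points $v_1,\dots,v_\nu$, and a point $u$. The literals and $u$ are pairwise near. Each $v_i$ is near $x_i$ and $\bar x_i$. Each clause is near its literals and $u$. All other pairs are far. Set $k=\nu$ and $p=\nu+s$.

In a yes-instance, choose all the $v_i$ together with $\Gamma'$. A ball of radius 1 contains at most one $v_i$. To destroy this set with radius 1, the attacker must therefore put exactly one explosive in each $\{v_i,x_i,\bar x_i\}$. The literals he uses would satisfy $\Gamma'$. So the set has value 2.

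In a no-instance, let $P$ be any $p$-set. If some $v_i\notin P$, the points $u$ and $x_j$, $j\ne i$, destroy $P$ with radius 1. Otherwise $P$ contains at most $s$ clauses, and the true literals of an assignment satisfying them destroy $P$.

*Radius.* Take $s+1$ copies of each literal, points $v_1,\dots,v_\nu$, and three points $C,a_C,w_C$ for each clause $C$. The literal copies and the points $a_C$ are pairwise near. Each $v_i$ is near the copies of $x_i$ and $\bar x_i$. Each $C$ is near the copies of its literals, and $a_C$ is near $C$ and $w_C$. All other pairs are far. Set $k=\nu+c$ and $p=n-s$.

In a yes-instance, omit the points $a_C$ with $C\in\Gamma'$. A ball of radius 1 contains at most one of the $k$ points $v_i,w_C$, so each explosive must serve exactly one of them. The clauses of $\Gamma'$ can then be destroyed only from literal copies, and at most one is used for each variable. This would satisfy $\Gamma'$, so the set has value 2.

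In a no-instance, let any $s$ points be omitted. Take an assignment that satisfies the clauses whose points $a_C$ were omitted. Put an explosive on a remaining copy of each true literal. For each clause $C$, put one on $a_C$ if it remains, and otherwise on $w_C$ if it remains. These at most $k$ explosives destroy all remaining points with radius 1.

*Diameter.* We adapt Karp's reduction to chromatic number [13]. Take a point for each literal, a point for each clause, and points $v_1,\dots,v_\nu$. The far pairs are:

- any two of the $v_i$;
- $x_i$ and $\bar x_i$;
- $v_i$ and a literal of another variable;
- a clause and a literal that it does not contain.

Set $k=\nu+1$ and $p=3\nu+s$. A $p$-set has value 1 exactly when it can be colored with $0,1,\dots,\nu$ so that no far pair shares a color.

In a yes-instance, choose all the $v_i$, all literals, and $\Gamma'$. Suppose this set is colored, with $v_i$ in color $i$. One literal of $x_i$ has color $i$, and we call it true. The other has color 0. No clause has color 0, because of the unused variable. A clause of color $i$ contains the true literal of $x_i$. So $\Gamma'$ would be satisfiable, and the set has value 2.

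In a no-instance, let $P$ be any $p$-set. Give each $v_j\in P$ color $j$, and distinguish three cases.

- If $P$ contains all the $v_i$ and all literals, it contains $s$ clauses, and some assignment satisfies them. Color each true literal with the index of its variable and each false literal with 0. Color each clause like one of its true literals.
- If a literal of $x_i$ is absent, color the other literal of $x_i$ with 0 and all clauses with $i$. For $j\neq i$, color $x_j$ with $j$ and $\bar x_j$ with 0.
- If $v_i$ is absent, color all positive literals with $i$, all negative literals with 0, and all clauses with one color $j\notin\{0,i\}$.

In each case $P$ has value 1. □

### 6.1 Limitations of Greedy

Following [5], a set $X$ is an *anticover* if no point is farther from $X$ than the smallest distance between two points of $X$. GREEDY always returns an anticover. The two-cluster construction of [5, Proposition 7.8] adapts to show that no anticover need be good against partial destruction.

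**Proposition 6.2** *Let $k=1$ and $\lceil p/2\rceil<m<p$. For each of the three versions, there are instances on the real line on which every anticover of size $p$ is arbitrarily far from optimal.*

*Proof.* For small $\epsilon>0$, let $A=\{-i\epsilon:1\le i\le p\}$ and $B=\{1+i\epsilon/p:1\le i\le p\}$, and let $V=A\cup B$. An anticover with two points of $B$ has smallest distance less than $\epsilon$, so it must also contain all of $A$. It then has more than $p$ points. Hence an anticover of size $p$ has at least $p-1\ge m$ points in $A$, and its value is at most $p\epsilon$.

If the sites are instead divided evenly between $A$ and $B$, any $m$ of them meet both clusters. That set has value at least $1/2$. □

## 7 Discussion

For Steiner Radius and Diameter, allowing the attacker to stop at $m$ sites defeats GREEDY but leaves the approximability unchanged. Ratio 2 is attainable in polynomial time, and any smaller ratio is $\Sigma_2^p$-hard. The same threshold now holds for the original Radius problem.

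We have not settled the Radius version when $k\ge2$ and $m<p$, where the best ratio lies between 2 and 4. The packings of Section 4.1 and the local search of Section 4.2 each handle one extreme, and we do not know how to combine them. We also do not know whether the factor 4 in Theorem 5.1 can be reduced to 2 in polynomial time. Finally, it would be natural to give the sites different values, and to let the attacker win by destroying a given total value.
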